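# CENTRING WITH A DOUBLY EXPONENTIAL KERNEL FUNCTION: THE COST OF THE STEP SIZE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inner loop of the interior-point algorithm of Cho, Cho and Lee when it starts at a strictly feasible point outside its neighbourhood. Fix the problem, the point and the parameters, and let the target $\mu$ grow. The known iteration bound is then doubly exponential in $\sqrt\mu$. We show that the default step size takes $\exp(\Theta(\sqrt\mu))$ iterations on every problem. With two variables and one constraint involving both, exact line search has a first integral. From every noncentral point it takes asymptotically $2q^2\mu/(|x_1s_1-x_2s_2|\log^2\mu)$ iterations, where $q$ is a kernel parameter. Hence neither rule is polynomial in the input length from arbitrary starting points. A normalized step size takes $\Theta(\log\mu)$ iterations on every problem. If the initial products $x_is_i$ are distinct, there exist step sizes for which the count stays bounded.

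2020 *Mathematics subject classification*: primary 90C05; secondary 90C51.

*Keywords and phrases*: interior-point method, kernel function, exact line search, first integral, lower bound.

## 1. Introduction

We consider the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $n\ge2$, together with its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

Peng et al. [10] improved the bounds for large-update interior-point methods by replacing the logarithmic barrier with steeper ones. Bai et al. [4] gave a general scheme for analysing such kernel functions, and Amini and Haseli [3] applied it to an exponential barrier. Cho et al. [5] passed to a doubly exponential barrier with parameters $p,q$, and obtained an $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ bound for suitable parameters. These analyses bound an inner loop by a power of the initial proximity $\Psi_0$, and they assume a starting point at which the proximity is small.

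For the logarithmic kernel that assumption is harmless. Its inner loop, run with $\mu=x^Ts/n$, centres any rational strictly feasible point in polynomially many steps [11]. For the kernel of [5], however, $\Psi_0$ can be triply exponential in the input length. We therefore ask: *how long does the inner loop of [5] really take to centre a given interior point?*

The answer depends on the step size rule. Fix the problem, the parameters and a strictly feasible point with products $\omega=x^0s^0$, and let $\mu\to\infty$. The bound of [5] is $\exp\exp(\Theta(\sqrt\mu))$. We prove the following.

1. The default step size takes $\Theta(\exp(q\sqrt{\mu/\omega_{\min}}))$ iterations on every problem.
2. Exact line search takes asymptotically $2q^2\mu/(|\omega_1-\omega_2|\log^2\mu)$ iterations whenever $A=(a_1,a_2)$, $a_1a_2\ne0$ and $\omega_1\ne\omega_2$.
3. An explicit normalized step size takes $\Theta(\log\mu)$ iterations on every problem.
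4. If the $\omega_i$ are distinct and $\mu$ is large enough, some $\mathcal O(n\log(n\omega_{\max}/\omega_{\min}))$ step sizes lead exactly to the $\mu$-centre. This is an existence result.

The main result is the second. It rests on a quantity that exact line search conserves in two variables, whatever the kernel. It gives a fixed problem in each dimension on which the iteration count is exponential in the length of the starting point. None of this conflicts with the bounds of [5], which concern starts inside the neighbourhood.

Earlier lower bounds are of a different kind. That of Todd and Ye [13] is a power of $n$, and that of Allamigeon et al. [2] is exponential in $n$ for data of exponential length. Hinder and Ye [6] observed that gradient descent with a fixed step can be exponentially slow on a logarithmic barrier. Polynomial centring with other directions is well known [7]; here the direction is prescribed. We borrow three ideas: the orthogonal zigzag of steepest descent [1], the normalized step of potential reduction methods [9], and the use of sensitive dependence to steer an orbit [12].

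Section 2 describes the inner loop and the step size rules. Section 3 contains estimates for the kernel and the first integral. The iteration counts are proved in Section 4.

Products, quotients and functions of vectors are taken componentwise. We write $\mathbf e$ for the all-one vector, $\mathbf e_i$ for a unit vector and $[x]^+$ for the positive part. The extreme components of $x$ are $x_{\min}$ and $x_{\max}$, and $\|\cdot\|$ is the Euclidean norm. The relation $f\sim h$ means that $f/h\to1$.

## 2. Preliminaries

Let $(x^0,y^0,s^0)$ be strictly feasible and put $\omega:=x^0s^0$. The map $(x,y,s)\mapsto xs$ is a homeomorphism from the strictly feasible set onto the positive orthant [8, 11]. The point with $xs=\mu\mathbf e$ is the $\mu$-centre. Put $w:=xs/\mu$ and $v:=\sqrt w$. Throughout we assume that $\tau\ge1$ and $\mu\ge(x^0)^Ts^0/n$, so that $\|v^0\|^2\le n$.

For $p,q\ge1$ the kernel function of [5] is

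$$\psi(t):=\frac{t^2-1}{2}+\varphi(t),\qquad \varphi(t):=\frac{e^{u(t)}-1}{pq},\tag{2.1}$$

where $u(t):=p(g(t)-1)$ and $g(t):=e^{q(1/t-1)}$. Both $u$ and $\varphi$ are convex and decreasing, and $\psi''$ is decreasing. Let $\Psi(v):=\sum_i\psi(v_i)$, $\Psi_0:=\Psi(v^0)$, $\gamma:=-\nabla\Psi(v)$ and $r:=v\gamma$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu r.\tag{2.2}$$

Let $P$ be the orthogonal projection onto the null space of $A\operatorname{diag}(\sqrt{x/s})$. The vectors $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ equal $P\gamma$ and $\gamma-P\gamma$, so they are orthogonal. A strictly feasible step of size $\alpha$ gives

$$w_+=(v+\alpha d_x)(v+\alpha d_s)=w+\alpha r+\alpha^2d_xd_s,\qquad v_+\le v+\alpha\gamma/2,\tag{2.3}$$

where the inequality is that of the arithmetic and geometric means.

**Inner loop**

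> Input: a strictly feasible point, a target $\mu$ and a threshold $\tau$;
> while $\Psi(v)>\tau$ do
>> solve (2.2) and choose $\alpha>0$;
>> $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
>
> end

We assume that $\Psi_0>\tau$ and denote the number of iterations by $K$. We consider three rules.

- The *default step* of [4, 5] is $\alpha=1/\psi''(t_*)$, where $t_*\in(0,1]$ solves $-\psi'(t_*)=2\|\gamma\|$. Note that $t_*\le v_{\min}$.
- *Exact line search* minimizes $\Psi(v_+)$ over all strictly feasible steps.
- The *normalized step* is $\alpha=v_{\min}/(4\|\gamma\|)$.

LEMMA 2.1 ([5, Lemma 4.8 and the proof of Lemma 4.12]). *The default step is strictly feasible and decreases $\Psi$ by at least $\psi'(t_*)^2/(16\psi''(t_*))$. Any rule achieving this decrease, including exact line search, satisfies*

$$K\le20\,\ell\,(1+q^{-1}\log\ell)^4(pq\ell+q+2)\sqrt{\Psi_0},\qquad \ell:=1+p^{-1}\log(1+2\sqrt{2\Psi_0}).$$

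## 3. The kernel function and a first integral

Define

$$H(t):=-\frac{\psi'(t)}{t}=\frac{e^{u(t)}g(t)}{t^3}-1,\qquad \Lambda(\xi):=-\frac{d}{d\xi}u(\sqrt\xi)=\frac{pq\,g(\sqrt\xi)}{2\xi^{3/2}}.$$

Both functions are strictly decreasing, $H>-1$ and $H(1)=0$. We have $\gamma=vH(v)$ and $r=wH(v)$, so the last equation of (2.2) reads

$$\Delta x/x+\Delta s/s=H(v).\tag{3.1}$$

LEMMA 3.1. *For $0<t\le t'<1$ the following hold:*

(i) $\varphi(t)\le H(t)$ *and* $|\psi'(t)|\le|\varphi'(t)|=e^{u(t)}|u'(t)|/(pq)$;

(ii) $\dfrac{H(t')}{H(t)}\le\dfrac{t'^2H(t')}{t^2H(t)}\le\exp\bigl(-\Lambda(t'^2)(t'^2-t^2)\bigr)$;

(iii) $|\varphi'(t)u'(t)|\le\psi''(t)\le5|\varphi'(t)u'(t)|$;

(iv) $|\psi'(t)|\ge|\varphi'(t)|/2$ *if* $e^{u(t)}\ge2$.

PROOF. We have $|u'|=pqg/t^2\ge1$, $|\varphi'|=e^ug/t^2\ge e^u$ and $|\psi'|=|\varphi'|-t$. This gives (i) and (iv). For (ii), the function $e^{-u}t^2H=g/t-t^2e^{-u}$ is positive and decreasing on $(0,1)$. The middle ratio is therefore at most $e^{u(t')-u(t)}$, and the bound follows because $\Lambda$ is decreasing. For (iii), use $\psi''=1+|\varphi'|t^{-2}(pqg+q+2t)$ and $q+2t\le3pqg$. □

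LEMMA 3.2. *On the interval of strictly feasible steps, $\Psi(v_+)$ is convex in $\alpha$ and attains its minimum.*

PROOF. By (2.3), $\|v_+\|^2$ is affine in $\alpha$ and each component of $v_+$ is concave. Convexity follows because $\varphi$ is convex and decreasing. If the interval is bounded, a component of $v_+$ tends to zero at its right end. Otherwise $d_x,d_s\ge0$ and $\|v_+\|\to\infty$. In both cases $\Psi(v_+)\to\infty$. □

For the rest of this section let $A=(a_1,a_2)$ with $a_1a_2\ne0$. Put

$$W:=w_1+w_2,\qquad D:=w_2-w_1,\qquad Q:=[d_xd_s]_1=-[d_xd_s]_2,$$

and, when $Q\ne0$,

$$I:=D-\frac{r_1r_2}{2Q}.\tag{3.2}$$

The next theorem does not use the form of $\psi$.

THEOREM 3.3. *For any kernel function, suppose that exact line search leads from an iterate with $Q\ne0$ to an iterate other than the $\mu$-centre. Then $Q\neq0$ at the new iterate, and $I$ has the same value at both.*

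PROOF. Let a dot denote differentiation in $\alpha$ along the step. By (2.3), $\dot w_1=r_1+2\alpha Q$ and $\dot w_2=r_2-2\alpha Q$. The derivative of $\dot w_1\dot w_2$ is therefore $2Q\dot D$. Hence, along the whole step,

$$D-\frac{\dot w_1\dot w_2}{2Q}=I.\tag{3.3}$$

Now let $x,s,v,P,\gamma$ refer to the new iterate, and let $\Delta x,\Delta s,Q$ keep their old values. Consider the quadratic forms

$$F(\xi):=v_1v_2\xi_1\xi_2,\qquad G(\xi):=[P\xi]_1[\xi-P\xi]_1$$

on $\mathbf R^2$. Both have trace zero, the second because $P^2=P$.

Rescale the old direction at the new iterate by putting $\xi:=v\Delta x/x+v\Delta s/s=\dot w/v=2\dot v$. Its two summands are $P\xi$ and $\xi-P\xi$. Thus $F(\xi)=\dot w_1\dot w_2$ and $G(\xi)=\Delta x_1\Delta s_1/\mu=Q$.

Exact line search gives $\gamma^T\xi=0$. A form of trace zero takes opposite values on two orthogonal unit vectors of the plane. Hence $G(\gamma)\ne0$ and $F(\gamma)/G(\gamma)=F(\xi)/G(\xi)$. Since $F(\gamma)$ and $G(\gamma)$ are the new values of $r_1r_2$ and $Q$, the result follows from (3.3). □

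LEMMA 3.4. *Let $B:=b(a_2c_1-a_1c_2)/(a_1a_2)$. Then:*

(i) $P_{12}^{-2}=4+(B/\mu+D)^2/(w_1w_2)$;

(ii) *if $0<\gamma_{\min}\le|P_{12}|\gamma_{\max}/4$, then $Q$ has the sign of $\gamma_1-\gamma_2$ and $|Q|\ge P_{12}^2\gamma_{\max}^2/2$.*

PROOF. With $\bar a_i:=a_i\sqrt{x_i/s_i}$ we have $P_{12}=-\bar a_1\bar a_2/\|\bar a\|^2$, so

$$P_{12}^{-2}=4+\frac{(a_2^2x_2s_1-a_1^2x_1s_2)^2}{a_1^2a_2^2\mu^2w_1w_2}.$$

Feasibility gives $(a_1x_1+a_2x_2)(a_2s_1-a_1s_2)=a_1a_2B$. Expanding, we obtain $a_2^2x_2s_1-a_1^2x_1s_2=a_1a_2(B+\mu D)$, which proves (i).

Since $P_{11}+P_{22}=1$ and $P_{11}P_{22}=P_{12}^2\le1/4$,

$$Q=P_{12}^2(\gamma_1^2-\gamma_2^2)+P_{12}(P_{22}-P_{11})\gamma_1\gamma_2.$$

Under the hypothesis of (ii), the first term has modulus at least $\frac{63}{64}P_{12}^2\gamma_{\max}^2$ and the second at most $\frac14P_{12}^2\gamma_{\max}^2$. □

## 4. Complexity analysis

We begin with the default step. Far from the centre it decreases $\Psi$ geometrically, which is much faster than Lemma 2.1 suggests.

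LEMMA 4.1. *If $\|v\|^2\le2n$ and $\Psi(v)\ge5n^2$, then the default step decreases $\Psi$ by at least $\Psi(v)/(5000\sqrt n)$.*

PROOF. Put $E_i:=e^{u(v_i)}$, $E_*:=e^{u(t_*)}$ and $\Sigma:=\sum_iE_i$. From $\Psi\le n/2+\Sigma/(pq)$ we obtain $\Sigma/(pq)\ge0.9\Psi\ge4n^2$. Let $J:=\{i:E_i\ge\Sigma/(2n)\}$. Then $\sum_{i\in J}E_i\ge\Sigma/2$, and for $i\in J$ we have $E_*\ge E_i\ge2$ and $E_i^2\ge\Sigma$.

We claim that $E_*\ge\Sigma/(12\sqrt n)$. We may assume that $E_*\le\Sigma$. For $i\in J$ this gives $u(t_*)\le2u(v_i)$, and so $g(t_*)\le2g(v_i)$ and $1/t_*\le1/v_i+\log2\le1.7/v_i$. Hence $|u'(t_*)|\le6|u'(v_i)|$. By Lemma 3.1(i) and (iv),

$$|\varphi'(t_*)|\ge2\|\gamma\|\ge\Bigl(\sum_{i\in J}\varphi'(v_i)^2\Bigr)^{1/2}.$$

Therefore $E_*\ge\frac16(\sum_{i\in J}E_i^2)^{1/2}\ge\Sigma/(12\sqrt n)$, as claimed.

By Lemmas 2.1 and 3.1, the decrease is at least

$$\frac{|\varphi'(t_*)|}{320|u'(t_*)|}=\frac{E_*}{320pq}\ge\frac{0.9\,\Psi}{3840\sqrt n}.\qquad\square$$

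THEOREM 4.2. *On every problem, the default step gives*

$$4\bigl\|[u(v^0)-\log(3pq\tau)\mathbf e]^+\bigr\|\le K\le5000\sqrt n\log\Psi_0+K_0,$$

*where $K_0$ depends only on $n,p,q$. If $\mu\to\infty$ with everything else fixed, then $K=\Theta(\exp(q\sqrt{\mu/\omega_{\min}}))$.*

PROOF. If $v_i<1$, then $\gamma_i\le\psi''(t_*)(1-v_i)$, and otherwise $\gamma_i\le0$. By (2.3), $[v_+]_i\le\max\{v_i,1\}$. Thus $\|v\|^2\le2n$ throughout, and Lemma 4.1 applies until $\Psi<5n^2$. Lemma 2.1 bounds the remaining iterations.

For the lower bound, let $v_i<1$. Lemma 3.1(i) and (iii) give $\psi''(t_*)\ge2\|\gamma\||u'(v_i)|$. By (2.3) and the convexity of $u$,

$$u([v_+]_i)\ge u(v_i)-\frac{\gamma_i}{4\|\gamma\|}.$$

Hence the norm of $[u(v)-\log(3pq\tau)\mathbf e]^+$ falls by at most $1/4$ per iteration. It vanishes at termination, because $\psi(v_i)\le\tau$ implies that $e^{u(v_i)}\le1+pq(\tau+1/2)\le3pq\tau$.

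Finally, $\log\Psi_0\sim u(v^0_{\min})\sim pe^{-q}\exp(q\sqrt{\mu/\omega_{\min}})$. □

For a start on the central path the lower bound is asymptotic to $4\sqrt n\log\Psi_0$. The factor $\sqrt n$ is therefore also sharp.

We turn to exact line search with $A=(a_1,a_2)$ and $a_1a_2\ne0$. The iterates will be seen to zigzag across the strip $0\le D\le I$, gaining about $I$ in $W$ at each crossing. Given $\beta\in(0,1/4]$, call an iterate *regular* if $Q\neq0$ and

$$W\le\tfrac1{10},\qquad \beta|B|\le\mu W,\qquad 0<I\le(1-2\beta)W,\qquad 0<\operatorname{dist}(D,[0,I])\le\beta W.$$

LEMMA 4.3. *There is a constant $C$, depending only on $\beta$, with the following property. Suppose that an iterate is regular, that $\operatorname{dist}(D,[0,I])\le\eta\le\beta W$, and that*

$$\eta\,\Lambda\bigl(W/2+3(I+\eta)\bigr)\ge\log(CW/\eta).\tag{4.1}$$

*Then exact line search gives $0<\operatorname{dist}(D_+,[0,I])<\eta$ and*

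$$\frac{I}{1+CI/W}\le W_+-W\le(I+2\eta)\min\Bigl\{2,\ 1+C\,\frac{I+\eta}{W}\Bigr\}.\tag{4.2}$$

*The new iterate is regular if $W_+\le1/10$.*

PROOF. Implied constants depend only on $\beta$. We have $|D|\le I+\eta\le(1-\beta)W$, so $w_{\min}\ge\beta W/2$. Lemma 3.4(i) then gives $|P_{12}|=\Theta(1)$. Both $r_i$ are positive. By Lemma 3.1(ii), the smaller $w_i$ has the larger $r_i$ and the larger $\gamma_i$.

Define

$$R:=\frac{(r_1+r_2)^2}{8Q},\qquad \kappa:=\frac{\dot w_1-\dot w_2}{r_1+r_2}.$$

Let a bar mark values at a variable point of the search ray, and let unmarked symbols refer to its origin. Since $\dot W=r_1+r_2>0$, we may use $\bar W$ as the parameter. By (2.3) and (3.3),

$$\frac{d\bar D}{d\bar W}=-\bar\kappa,\qquad \frac{d\bar\kappa}{d\bar W}=\frac1{2R},\qquad \bar D-I=R(1-\bar\kappa^2).\tag{4.3}$$

We first show that $|R|=\Theta(W)$. The lower bound follows from $|Q|\le\|\gamma\|^2\le(r_1+r_2)^2/w_{\min}$. If the hypothesis of Lemma 3.4(ii) holds, the upper bound follows from that lemma and $(r_1+r_2)^2\le2W\gamma_{\max}^2$. Otherwise $r_{\min}/r_{\max}=\Theta(1)$, so $1-\kappa^2=\Theta(1)$. The last identity of (4.3) then gives $|R|=\mathcal O(|D-I|)=\mathcal O(W)$.

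Since $|\kappa|<1$ and $D\notin[0,I]$, the numbers $R$, $D-I$, $D$ and $\kappa$ have the same sign. Thus $|\bar\kappa|$ increases, and $\bar D$ moves monotonically towards $[0,I]$ and through it. Let $Z_0$ be the point where $\bar D$ reaches the far end of this interval. Let $Z_1$ be the point where it has passed that end by $\eta$. Up to $Z_1$ we have $|\bar D|\le I+\eta<\bar W$, so the products stay positive and the ray is strictly feasible.

Between $Z_0$ and $Z_1$ we have $|\bar\kappa|\ge1$ by (4.3). As $\bar\kappa$ is affine in $\bar W$, such points satisfy

$$\bar W-W=\frac{2|\bar D-D|}{|\kappa|+|\bar\kappa|}\le\frac{2(I+2\eta)}{1+|\kappa|}\le(I+2\eta)(2-\kappa^2).\tag{4.4}$$

In particular, both products are at most $W/2+3(I+\eta)<1$ up to $Z_1$.

Next,

$$4\,\frac{d\Psi}{d\bar W}=-(1+\bar\kappa)H(\bar v_1)-(1-\bar\kappa)H(\bar v_2).$$

This is negative at $Z_0$, where either $\bar D=0$ or $\bar\kappa=-1$. At $Z_1$ the signs of $\bar\kappa$ and $\bar D$ are opposite, so the expression equals

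$$(|\bar\kappa|-1)H(\bar v_{\min})-(|\bar\kappa|+1)H(\bar v_{\max}).$$

There (4.3) gives $\eta/|R|\le\bar\kappa^2-1=\mathcal O(1)$, so $(|\bar\kappa|-1)/(|\bar\kappa|+1)=\Omega(\eta/W)$. On the other hand, $|\bar D|\ge\eta$, so Lemma 3.1(ii) and (4.1) give $H(\bar v_{\max})/H(\bar v_{\min})\le\eta/(CW)$. The derivative at $Z_1$ is therefore positive if $C$ is large enough. By Lemma 3.2, the new iterate lies strictly between $Z_0$ and $Z_1$.

The upper bound in (4.2) follows from (4.4) and $1-\kappa^2\le(I+\eta)/|R|$. For the lower bound, the step crosses the whole strip, and in the strip $\bar\kappa^2\le1+I/|R|$. The last assertion follows from Theorem 3.3 and $W_+>W$. □

THEOREM 4.4. *Let $A=(a_1,a_2)$ with $a_1a_2\ne0$. Fix $p,q,\tau$ and a strictly feasible starting point with $\omega_1\ne\omega_2$. With exact line search,*

$$K\sim\frac{2q^2}{|\omega_1-\omega_2|}\cdot\frac{\mu}{\log^2\mu}\qquad(\mu\to\infty).$$

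PROOF. Assume that $\omega_1<\omega_2$. Choose $\beta\in(0,1/4]$ with $\beta|B|\le\omega_1+\omega_2$ and $\omega_2-\omega_1\le(1-2\beta)(\omega_1+\omega_2)$. At the starting point $P$ does not depend on $\mu$, and $\gamma_2/\gamma_1\to0$ by Lemma 3.1(ii). For large $\mu$, Lemma 3.4(ii) gives $Q>0$ and

$$0<D-I\le\frac{v_1v_2}{P_{12}^2}\cdot\frac{\gamma_2}{\gamma_1}.\tag{4.5}$$

The right-hand side is $o(1/\mu)$. Hence $I\sim(\omega_2-\omega_1)/\mu$ and the starting point is regular. Put $T:=2q^2/\log^2\mu$. We must show that $K\sim T/I$. The reason for this choice of $T$ is that

$$g\bigl(\sqrt{\xi T/2}\bigr)=e^{-q}\mu^{1/\sqrt\xi},\qquad \xi>0.\tag{4.6}$$

Fix $0<\varepsilon\le\min\{\beta,1/8\}$. Since $W\Lambda(4W)\to\infty$ as $W\to0$, there is a $W_*\in(0,1/10]$, independent of $\mu$, such that (4.1) holds with $\eta=\varepsilon W$ at all regular iterates with $W\le W_*$. We also take $W_*$ so small that $W\le W_*$ implies $\Psi>\max\{\tau,20\}$.

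By Lemma 4.3 and induction, the iterates are regular and satisfy $\operatorname{dist}(D,[0,I])\le\varepsilon W$ until $W$ first exceeds $W_*$. At that iterate $W\le3W_*$ and $w_{\min}\ge\beta W_*/2$. Thus $\Psi$ is bounded there independently of $\mu$, and by Lemma 2.1 only $\mathcal O(1)$ iterations remain.

For the lower bound, consider the iterates with $W\le(1-\varepsilon)T$ and take $\eta=\varepsilon I$. By (4.6), the left-hand side of (4.1) exceeds a positive power of $\mu$, while the right-hand side is $\mathcal O(\log\mu)$. Lemma 4.3 therefore applies inductively with this $\eta$. Each increment of $W$ is at most $3I$, and is at most $(1+2\varepsilon+o(1))I$ once $W\ge\mu^{-1/2}$. Hence

$$K\ge\frac{1-\varepsilon-o(1)}{1+2\varepsilon}\cdot\frac TI.$$

For the upper bound, (4.2) shows that $\mathcal O(\sqrt\mu)$ iterates have $W\le\mu^{-1/2}$. Subsequent increments are at least $(1-o(1))I$. So $W$ reaches $(1+4\varepsilon)T$ within $(1+4\varepsilon+o(1))T/I$ iterations. At that iterate

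$$w_{\min}\ge(1-2\varepsilon)W/2\ge(1+\varepsilon)T/2,$$

and (4.6) gives $\log\Psi=\mathcal O(\mu^{1/\sqrt{1+\varepsilon}})$. Exact line search decreases $\Psi$ at least as much as the default step. By Lemma 4.1, the number of further iterates with $W\le W_*$ is therefore $\mathcal O(\mu^{1/\sqrt{1+\varepsilon}})=o(T/I)$.

Letting $\varepsilon\to0$ completes the proof. □

The constant in Theorem 4.4 grows as the starting point approaches the central path. Taking this to the extreme makes exact line search almost as slow as the default step.

THEOREM 4.5. *Fix $p,q,\tau$ and let $\mu=1$. The problem $\min\{x_1+x_2:x_1-x_2=0,\ x\ge0\}$ has starting points with arbitrarily large $\Psi_0$ from which exact line search takes $\Omega(\log\Psi_0/\log\log\Psi_0)$ iterations.*

PROOF. Here $B=0$, and we take $\beta=1/4$. For small $t>0$ put $\eta:=8e^{q/2}t^2/g(t)$ and start at $w=(t^2,t^2+\eta)$. If $\xi\le t^2+t^3$, then $g(\sqrt\xi)\ge e^{-q/2}g(t)$, and so

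$$\eta\Lambda(\xi)\ge2q/t\ge2\log g(t).$$

Thus $\gamma_2/\gamma_1\le g(t)^{-2}$ at the start. Since $P_{12}^2\to1/4$, (4.5) applies and gives $I\sim\eta$ with $I<\eta$. The starting point is therefore regular.

While $W\le2t^2+t^3$, the right-hand side of (4.1) is $\log g(t)+\mathcal O(1)$, and the argument of $\Lambda$ is at most $t^2+t^3$. Lemma 4.3 applies inductively and shows that each increment of $W$ is at most $6\eta$. Hence $K=\Omega(t^3/\eta)=\Omega(t\,g(t))$. Finally, $\log\Psi_0\sim pg(t)$ and $\log\log\Psi_0\sim q/t$. □

The direction itself is not responsible for this slowness. The next bound does not involve $p$ or $q$.

THEOREM 4.6. *On every problem and for all $p,q\ge1$, normalized steps are strictly feasible and reach $\Psi\le3n$ in at most*

$$8n+30\sum_{i=1}^n[\log(\mu/\omega_i)]^+$$

*iterations. If the default step is used from then on, and $\mu\to\infty$ with everything else fixed, then $K=\Theta(\log\mu)$.*

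PROOF. We have $\|\alpha d_x/v\|^2+\|\alpha d_s/v\|^2\le1/16$, so the step is strictly feasible. Since $\log(1+\xi)\ge\xi-2\xi^2/3$ for $|\xi|\le1/4$, equation (3.1) gives

$$\sum_i\log[w_+]_i-\sum_i\log w_i\ge\alpha\sum_iH(v_i)-\frac1{24}.\tag{4.7}$$

By (2.3), a component $v_i\ge1$ does not grow, and the others grow by at most $v_{\min}/8$. Hence $w_i\le\max\{w_i^0,81/64\}$ and $\|v\|^2\le2.3n$ throughout.

Suppose that $\Psi>3n$, and put $h:=\sum_i[H(v_i)]^+$ and $t:=v_{\min}$. Lemma 3.1(i) gives $\Psi\le0.65n+h$, so $h>2n$. It follows that $\sum_iH(v_i)\ge h-n\ge h/2$ and $H(t)\ge2$. Since $t^2(H(t)+1)\ge1$, we have $t^2H(t)\ge2/3$, and so $t^2h^2\ge t^2H(t)h\ge4n/3$. Using Lemma 3.1(ii) for the components below 1, and $|H|\le1$ for the others, we obtain

$$\|\gamma\|^2=\sum_iv_i^2H(v_i)^2\le t^2H(t)h+2.3n\le\bigl(\tfrac53th\bigr)^2.$$

The right-hand side of (4.7) is therefore at least $3/40-1/24=1/30$. The total increase of $\sum_i\log w_i$ is at most $n\log(81/64)+\sum_i[\log(\mu/\omega_i)]^+$, which proves the bound.

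The default steps add $\mathcal O(1)$ iterations by Lemma 2.1. Conversely, a normalized step multiplies $v_{\min}$ by at most $9/8$, so $K=\Omega(\log\mu)$. □

With freely chosen step sizes the steepness becomes an advantage. Far below the centre the direction raises one product at a time, and near a tie it can be aimed by very small changes of the iterate.

THEOREM 4.7. *Fix a problem, $p,q,\tau$ and a strictly feasible starting point with pairwise distinct products. For all sufficiently large $\mu$ there are positive step sizes with which the inner loop ends exactly at the $\mu$-centre after $\mathcal O(n\log(n\omega_{\max}/\omega_{\min}))$ iterations. The implied constant is absolute.*

PROOF. Use $\lambda:=\log(xs)$ as coordinates. If $\lambda_i$ is the unique smallest component and $0<t\le1/10$, call the step with $\alpha=t/H(v_i)$ a *lift of size $t$*. By Lemma 3.1(ii), $H(v)/H(v_i)\to\mathbf e_i$ as $\mu\to\infty$, locally uniformly in the iterate. By (3.1), lifts therefore converge locally uniformly to *ideal lifts*, in which $\alpha\gamma$ is replaced by $tv_i\mathbf e_i$.

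For an ideal lift, $\|\alpha d_x\|$ and $\|\alpha d_s\|$ are at most $tv_{\min}$. Also $\|\alpha^2d_xd_s\|_1\le t^2w_{\min}/2$, and $[d_xd_s]_j\le0$ for $j\ne i$. Hence the lift is strictly feasible and

$$\lambda_+=\lambda+t\mathbf e_i+\zeta,\qquad\|\zeta\|_1<2t^2,\tag{4.8}$$

with $\zeta_j\le0$ for $j\ne i$. On a compact set of such iterates and sizes, (4.8) also holds for actual lifts once $\mu$ is large. Differences of products are polynomials in $t$, so all but finitely many sizes keep the products distinct. In the first two stages below we use only such sizes. Put $\sigma:=10^{-4}n^{-3}$.

*Gathering.* While $S:=\lambda_{\max}-\lambda_{\min}>\sigma$, take an ideal lift of size between $\min\{1,S\}/20$ and $\min\{1,S\}/10$. Then $\lambda_{\max}$ does not grow. The quantity $\Phi:=\sum_j(\lambda_{\max}-\lambda_j)$ lies in $[S,nS]$ and falls by at least $t-2t^2\ge\min\{1,\Phi/n\}/25$. This stage therefore takes $\mathcal O(n\log(n\omega_{\max}/\omega_{\min}))$ lifts.

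*Spacing.* Take $n$ ideal lifts, the $k$th of size in $[5k\sigma,(5k+1)\sigma]$. The errors in (4.8) total less than $\sigma/100$, so each component is lifted once. Afterwards any two components differ by more than $2\sigma$ and less than $5n\sigma$. These conditions are open. For large $\mu$, actual lifts with the sizes used so far thus lead to a point $\lambda'$ with the same property, and $\lambda'$ converges as $\mu\to\infty$. Number its components in increasing order.

*Placing.* We claim that $n$ actual lifts lead from $\lambda'$ to any prescribed $\hat\lambda$ in the cube $\mathcal C:=[\lambda_n'+2\sigma,\lambda_n'+3\sigma]^n$. Consider vectors of sizes $\mathbf t$ with $\|\mathbf t-(\hat\lambda-\lambda')\|_\infty\le\sigma/2$. Their entries lie in $[\sigma,7n\sigma]$. By induction and (4.8), component $k$ is the smallest by a margin of at least $\sigma$ before the $k$th lift, and the errors total less than $\sigma/100$. The end point is $\lambda'+\mathbf t+\zeta(\mathbf t)$, where $\zeta(\mathbf t)$ is continuous. Brouwer's theorem gives a fixed point of $\mathbf t\mapsto\hat\lambda-\lambda'-\zeta(\mathbf t)$, which proves the claim.

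*The last step.* Let $(\bar x,\bar y,\bar s)$ be the $\mu$-centre and put $U:=\bar x/x+\bar s/s-2\mathbf e$. By (3.1), a step of size $\alpha$ ends at the centre if $U=\alpha H(v)$. In terms of $v$, the cube $\mathcal C$ is $[t_1,t_2]^n$, where $t_1=\Theta(\mu^{-1/2})$ and $t_2^2=e^\sigma t_1^2$.

On this cube, $U_i\ge2/v_i-2\ge1$. Moreover, $(\bar x-x)^T(\bar s-s)=0$ gives $\sum_iw_i(U_i+2)=\|v\|^2+n$, so $U_i=\mathcal O(\mu)$. By Lemma 3.1(ii), $H(t_1)/H(t_2)$ grows faster than any power of $\mu$. With $\alpha:=1/H(t_2)$, the continuous map $v\mapsto H^{-1}(U/\alpha)$ therefore sends the cube into itself. We take $\hat\lambda$ to correspond to a fixed point.

All iterates before the centre have $v=\mathcal O(\mu^{-1/2})$, so the loop does not stop earlier. □

REMARK 4.8. The slowness does not require a target much larger than the mean product. Take $\mu=1$ and

$$\min\{\mathbf e^Tx:x_1-x_2=0,\ x\ge0\},$$

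with the starting point

$$x^0=(2^{-L},2^{-L},1,\dots,1),\qquad y^0=\tfrac12,\qquad s^0=(\tfrac12,\tfrac32,1,\dots,1).$$

For $n\ge3$ the mean product lies between $1/3$ and $1$. The last $n-2$ components never move. After scaling $x$ by $2^L$, the first two form a fixed problem with $\omega=(1/2,3/2)$ and target $2^L$.

Fix $n,p,q,\tau$ and let $L\to\infty$, so that the input length is $\Theta(L)$. The bound of Lemma 2.1 is triply exponential in $L$. By Theorems 4.2, 4.4 and 4.6, the default step, exact line search and the normalized rule take

$$\Theta\bigl(\exp(q\,2^{(L+1)/2})\bigr),\qquad (1+o(1))\frac{q^2\,2^{L+1}}{(L\log2)^2}\qquad\text{and}\qquad\Theta(L)$$

iterations, respectively.

## 5. Concluding remarks

The direction of [5] centres any rational strictly feasible point in polynomially many iterations, for fixed $p,q$ and $\mu=x^Ts/n$, if the normalized rule is used. The default step and exact line search both fail to do so, and we have determined by how much: on every problem for the former, and in two variables for the latter.

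We have no first integral for three or more coupled variables. It remains open whether exact line search can then need a number of iterations doubly exponential in the input length. Theorem 4.5 does not decide this, because its starting points require exponentially many digits. The proof of Theorem 4.7 uses the $\mu$-centre itself, so it does not provide a practical rule.
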